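# Regret vs. Communication by Averaging: A Short Proof That DKLUCB Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns stochastic bandits with several cooperating players who pool their observations only in prescribed rounds. Liu, Chen and Zhang proved that their DKLUCB policy attains the optimal regret constant for Bernoulli rewards, whatever the communication schedule. We give a short, elementary proof. One binomial computation is the only probabilistic estimate. The rest is deterministic, and rests on a count that communication can only average. The proof also gives the exact asymptotics of the number of suboptimal pulls, in mean and almost surely. The theorem on one-round communication follows in a few lines.

## 1 Introduction

A team of $M$ players faces $K$ arms. In each round $t=1,2,\dots$ every player pulls one arm. A pull of arm $b$ pays an independent Bernoulli reward with unknown mean $\mu_b\in[0,1]$. An infinite *communication set* $\mathcal C=\{C_1<C_2<\cdots\}$ is fixed in advance. At the end of each round in $\mathcal C$ the players pool all their observations. In between, each sees only its own new rewards.

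Let $\mu^*=\max_b\mu_b$, and let $N_T(a)$ count the pulls of arm $a$ by the whole team in the first $T$ rounds. The regret is $\sum_a(\mu^*-\mu_a)\mathbb E[N_T(a)]$, so we fix a suboptimal arm $a$ and study $N_T(a)$. Write $\mathcal K(x,y)$ for the Kullback–Leibler divergence between Bernoulli laws with means $x$ and $y$, and put
$$
\alpha=\liminf_{k\to\infty}\frac{\ln C_k}{\ln C_{k+1}},\qquad
\beta=\frac{M}{1+(M-1)\alpha},\qquad
\xi=\frac{\beta}{\mathcal K(\mu_a,\mu^*)} .
$$
The number $\alpha\in[0,1]$ is the *density* of $\mathcal C$. If $\mu^*=1$, then $\xi=0$.

The main theorem of Liu, Chen and Zhang [12, Theorem 9] states that their policy DKLUCB satisfies
$$
\mathbb E[N_T(a)]\le \xi\ln T+o(\ln T). \tag{1.1}
$$
This matches their lower bound for consistent policies. We prove (1.1) for the same policy, every communication set and all Bernoulli means. The only outside result used is Pinsker's inequality, $\mathcal K(x,y)\ge2(x-y)^2$.

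### 1.1 Related Work

For one player, the optimal constant goes back to [9], and KL-UCB is analyzed in [1, 6]. The density, the DKLUCB policy and the plan of bounding exploration from below before bounding it from above are all due to [12]. We know of no proof of (1.1) other than the original one. Later work such as [13] measures communication by the amount of data sent and studies worst-case regret.

Our probabilistic tools are familiar from the single-player setting. Drawing the rewards in advance is standard [11, Chapter 4], and Lemma 3 is the method of types [2, Chapter 11]. Lemma 4(a) follows the technique of Honda and Takemura [8], which Honda [7] applied to KL-UCB; see also [11, Chapter 10]. Sample-path analyses of single-player index policies appear in [3, 4, 5].

The averaging recursion of Section 3 is an instance of running consensus, which was used to design cooperative bandit algorithms in [10]. Here it serves only in the analysis.

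## 2 The DKLUCB Policy

At the end of round $t$, after any communication in that round, player $p$ knows $N_{p,t}(b)$ rewards of arm $b$. Their mean is $\tilde\mu_{p,t}(b)$, which we set to $0$ if there are none. Let $\ell(t)$ be the last communication round up to and including $t$, or $0$ if there is none.

**DKLUCB for Bernoulli rewards [12].** Put $\mathcal F(t)=\beta(\ln t+3\ln\ln t)$ and
$$
u_t(b)=\frac{N_{\ell(t)}(b)}{M}\Big(\frac1\alpha-1\Big),\qquad
N'_{p,t}(b)=N_{p,t}(b)+(M-1)\min\big(N_{p,t}(b)-N_{\ell(t)}(b),\,u_t(b)\big).
$$
In round $t+1$, player $p$ pulls an arm that maximizes the confidence bound
$$
B_{p,t}(b)=\sup\Big\{y\in(0,1):\ N'_{p,t}(b)\,\mathcal K(\tilde\mu_{p,t}(b),y)\le\mathcal F\Big(\sum_k N_{p,t}(k)\Big)\Big\}.
$$

When $\alpha=0$, both $u_t(b)$ and $N_{\ell(t)}(b)/\alpha$ are read as $+\infty$. The rule applies for $t\ge t_0$, where $t_0\ge3$ is any constant. The first $t_0$ rounds and the tie-breaking are arbitrary. With the parameter $\alpha$ set to $1$ we have $\beta=1$ and $N'=N$, and the policy is called the *KL-UCB adaptation*.

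Let $\mathcal K^+(x,y)$ equal $\mathcal K(x,y)$ if $x<y$, and $0$ otherwise. The function $\mathcal K(x,\cdot)$ is continuous and increasing on $[x,1)$, and $t\le\sum_kN_{p,t}(k)\le Mt$. Hence, for $\theta\in(0,1)$ and $t\ge t_0$,
$$
\begin{aligned}
B_{p,t}(b)\ge\theta&\ \Longrightarrow\ N'_{p,t}(b)\,\mathcal K^+(\tilde\mu_{p,t}(b),\theta)\le\mathcal F(Mt),\\
B_{p,t}(b)<\theta&\ \Longrightarrow\ N'_{p,t}(b)\,\mathcal K^+(\tilde\mu_{p,t}(b),\theta)>\beta\ln t .
\end{aligned}\tag{2.1}
$$

## 3 Distributed Bandits: Communication as Averaging

Fix an arm and omit it from the notation. The *projected count* of player $p$ is
$$
V_{p,t}=N_{\ell(t)}+M\,\big(N_{p,t}-N_{\ell(t)}\big).
$$
This would be the team's count if everyone had copied $p$ since the last communication.

**Claim 1.**

**(a)** *$N_t=\frac1M\sum_pV_{p,t}$. In each round, every player who pulls the arm adds $M$ to its projected count. If the round is in $\mathcal C$, all projected counts are then replaced by their average.*

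**(b)** *$MN'_{p,t}=V_{p,t}+(M-1)\min\big(V_{p,t},\,N_{\ell(t)}/\alpha\big)$. In particular, $N'_{p,t}\le V_{p,t}$.*

**(c)** *$N_{p,t}\le N'_{p,t}\le\beta N_{p,t}$.*

*Proof.* Part (a) holds because $N_t=N_{\ell(t)}+\sum_p(N_{p,t}-N_{\ell(t)})$, and because $V_{p,t}=N_t$ when $t\in\mathcal C$.

Now write $n=N_{\ell(t)}$, $x=N_{p,t}-n$ and $m=\min(x,u_t)$, so that $N'_{p,t}=n+x+(M-1)m$. Since $V_{p,t}=n+Mx$ and $n/\alpha=n+Mu_t$, the minimum in (b) equals $n+Mm$. This proves (b).

Adding the inequalities $M\alpha m\le(1-\alpha)n$ and $(1-\alpha)m\le(1-\alpha)x$ gives $(1+(M-1)\alpha)m\le(1-\alpha)N_{p,t}$. Thus $0\le(M-1)m\le(\beta-1)N_{p,t}$, which is (c). ∎

Part (c) is [12, Claim 12], and the identity in (a) is implicit in the proof of [12, Claim 11]. The expression $V_{p,t}$ also occurs in [12], at a specially chosen random time. We follow it through all rounds instead. Averaging never raises a maximum, so it suffices to bound $V_{p,t}$ at the moments when $p$ pulls the arm.

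The policy controls $N'$ rather than $V$. By (b), the two are close only if the shared count is large enough.

**Example 1.** Take $M=2$ and $\alpha=1/2$, and suppose that after a communication each player pulls the arm until $N'=100$. If the shared count was $50$, the team ends with $100$ pulls in total. If it was $10$, the team ends with $180$.

This is why a lower bound on exploration is needed.

## 4 Optimality for Every Communication Set

**Theorem 2.** *Under DKLUCB, for every suboptimal arm $a$ and every $\delta>0$, there is an integrable random variable $Z$ such that, almost surely,*
$$
\big|N_T(a)-\xi\ln T\big|\le\delta\ln T+Z\qquad\text{for all }T\ge1 .
$$
*Consequently $\mathbb E[N_T(a)]=\xi\ln T+o(\ln T)$, and $N_T(a)/\ln T\to\xi$ almost surely.*

This contains (1.1). The case $\alpha=1$ is the optimality of the KL-UCB adaptation under dense communication [12, Theorem 8].

We draw all rewards in advance. For each player $q$ and arm $b$, take an independent row of i.i.d. Bernoulli$(\mu_b)$ variables. The $i$th pull of $b$ by $q$ returns the $i$th entry of this row.

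From now on, **$Z$ denotes a nonnegative integrable function of this table**, which may be enlarged from line to line. It may depend on the instance and on fixed constants such as $\delta,\theta,c$, but never on $p$, $t$ or $T$. We ignore null sets.

### 4.1 From Confidence Bounds to Counts

The following lemma is our only probabilistic estimate. It holds for any policy and any communication schedule.

**Lemma 3.** *For every $\eta>0$ there is an integrable function $W_\eta\ge1$ of the table such that, for all $p,t,b$ with $N_{p,t}(b)\ge1$,*
$$
N_{p,t}(b)\,\big(\mathcal K(\tilde\mu_{p,t}(b),\mu_b)-\eta\big)\le\ln W_\eta .
$$

*Proof.* Let $\mathbf s=(s_1,\dots,s_M)$ range over vectors of nonnegative integers with sum $s\ge1$. Pool the first $s_q$ entries of row $(q,b)$ over all players $q$, and call their mean $\hat\mu_{\mathbf s}(b)$. The rewards of $b$ known to a player always form such a pool. So the inequality holds with
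$$
W_\eta=1+\sum_b\sum_{\mathbf s}\exp\Big(s\big(\mathcal K(\hat\mu_{\mathbf s}(b),\mu_b)-\eta\big)\Big).
$$
For fixed $\mathbf s$, the variable $s\hat\mu_{\mathbf s}(b)$ is binomial. Each of its at most $s+1$ possible values $j$ satisfies
$$
\Pr\big(s\hat\mu_{\mathbf s}(b)=j\big)\,e^{s\mathcal K(j/s,\,\mu_b)}=\binom sj\Big(\frac js\Big)^j\Big(1-\frac js\Big)^{s-j}\le1 .
$$
At most $(s+1)^{M-1}$ vectors have sum $s$. Therefore $\mathbb E[W_\eta]\le1+K\sum_{s\ge1}(s+1)^Me^{-\eta s}<\infty$. ∎

With this we can replace the empirical means in (2.1) by the true ones.

**Lemma 4.** *Fix an arm $b$, a level $\theta\in(0,1)$ and a constant $c$. The following hold for all $p$ and all $t\ge t_0$.*

**(a)** *If $\theta<\mu_b$, then $B_{p,t}(b)<\theta$ implies $t\le Z$.*

**(b)** *If $\theta>\mu_b$ and $c>\beta/\mathcal K(\mu_b,\theta)$, then $B_{p,t}(b)\ge\theta$ implies $N'_{p,t}(b)\le c\ln t+Z$.*

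**(c)** *If $\theta>\mu_b$ and $c<\beta/\mathcal K(\mu_b,\theta)$, then $B_{p,t}(b)<\theta$ implies $N'_{p,t}(b)\ge c\ln t-Z$.*

*Proof.* We drop $p,t,b$ from $B$, $N$, $N'$ and $\tilde\mu$.

(a) If $B<\theta$, then $N\ge1$ and $\tilde\mu<\theta$ by (2.1). In particular $\mu_b<1$. Put $\eta=\mathcal K(\theta,\mu_b)$. The function $x\mapsto\mathcal K(x,\mu_b)-\mathcal K(x,\theta)$ is affine and decreasing, and it equals $\eta$ at $x=\theta$. So (2.1), Claim 1(c) and Lemma 3 give
$$
\ln t<N\,\mathcal K(\tilde\mu,\theta)\le N\big(\mathcal K(\tilde\mu,\mu_b)-\eta\big)\le\ln W_\eta .
$$

(b), (c) Let $\epsilon>0$. The function $g=\mathcal K^+(\cdot,\theta)$ is continuous and bounded on $[0,1]$. By Pinsker's inequality there is $\eta>0$ such that $\mathcal K(x,\mu_b)\le2\eta$ implies $|g(x)-g(\mu_b)|\le\epsilon$. If instead $\mathcal K(\tilde\mu,\mu_b)>2\eta$, then Lemma 3 gives $N'\le\beta N\le(\beta/\eta)\ln W_\eta$. In either case,
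$$
\big|N'g(\tilde\mu)-N'\mathcal K(\mu_b,\theta)\big|\le\epsilon N'+Z .
$$
Substituting into (2.1), we obtain
$$
\begin{aligned}
B\ge\theta&\ \Longrightarrow\ N'\big(\mathcal K(\mu_b,\theta)-\epsilon\big)\le\mathcal F(Mt)+Z,\\
B<\theta&\ \Longrightarrow\ N'\big(\mathcal K(\mu_b,\theta)+\epsilon\big)\ge\beta\ln t-Z .
\end{aligned}
$$
Since $\mathcal F(Mt)/\ln t\to\beta$, a sufficiently small $\epsilon$ yields (b) and (c). ∎

### 4.2 Counting the Pulls

For the lower bound on exploration we count rounds. A confidence bound well above $\mu^*$ can be present in only logarithmically many of them. In any other round, Lemma 4(c) applies to all players at once.

**Lemma 5.** *For every $c<\xi$, we have $N_T(a)\ge c\ln T-Z$ for all $T\ge1$.*

*Proof.* We may assume $c>0$, so that $\mu^*<1$. Choose $\theta\in(\mu^*,1)$ with $c<\beta/\mathcal K(\mu_a,\theta)$. Call $t$ *quiet* if $t\ge t_0$ and $B_{p,t}(b)<\theta$ for all $p$ and $b$.

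If $t\in[t_0,T]$ is not quiet, then in round $t+1$ some player $p$ pulls an arm $b$ with $B_{p,t}(b)\ge\theta$. By Lemma 4(b), $N_{p,t}(b)\le N'_{p,t}(b)\le c'\ln T+Z$ for a constant $c'$. The pull increases the nondecreasing count $N_{p,t}(b)$, so each pair $(p,b)$ accounts for at most $c'\ln T+Z+1$ such times. Hence the number of non-quiet $t\in[1,T]$ is at most
$$
t_0+MK(c'\ln T+Z+1),
$$
which is at most $T/4+Z$ after enlarging $Z$.

If $[T/2,T]$ contains no quiet time, then $T/2\le T/4+Z$. So $c\ln T\le4cZ$, and the claim is trivial. Otherwise take a quiet $t\in[T/2,T]$. Claim 1(a), (b) and Lemma 4(c) give
$$
N_T(a)\ge N_t(a)\ge\frac1M\sum_pN'_{p,t}(a)\ge c\ln(T/2)-Z .
$$
Absorbing $c\ln2$ into $Z$ completes the proof. ∎

*Proof of Theorem 2.* Lemma 5 is the lower estimate, so only the upper one remains. All counts below refer to arm $a$.

**Step 1: Bound $N'$ at a pull.** Choose $\theta\in(\mu_a,\mu^*)$ with $\beta/\mathcal K(\mu_a,\theta)<\xi+\delta$, and let $a^*$ be an optimal arm. Suppose that $p$ pulls $a$ in round $t+1$, where $t\ge1$.

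If $t<t_0$ or $B_{p,t}(a^*)<\theta$, then $t\le Z$ by Lemma 4(a), so $N'_{p,t}\le\beta Mt\le\beta MZ$. Otherwise $B_{p,t}(a)\ge B_{p,t}(a^*)\ge\theta$, and Lemma 4(b) applies. In both cases,
$$
N'_{p,t}\le(\xi+\delta)\ln t+Z. \tag{4.1}
$$

**Step 2: Bound $V$ at a pull.** For all $t\ge1$,
$$
N_{\ell(t)}/\alpha\ge(\xi-\delta)\ln t-Z. \tag{4.2}
$$
This is trivial if $\alpha=0$ or $\xi\le\delta$. Otherwise, note that $\ell(t)=C_k$ implies $t<C_{k+1}$, so $\ln\ell(t)\ge(\alpha-o(1))\ln t$. Lemma 5 at time $\ell(t)$, with $c=\xi-\delta/2$, then gives (4.2) beyond a deterministic time. The earlier times are absorbed into $Z$.

By Claim 1(b), $V_{p,t}$ equals either $N'_{p,t}$ or $MN'_{p,t}-(M-1)N_{\ell(t)}/\alpha$. So whenever $p$ pulls $a$ in round $t+1$, (4.1) and (4.2) give
$$
V_{p,t}\le(\xi+2M\delta)\ln t+Z. \tag{4.3}
$$

**Step 3: Average.** Fix $T$ and put $L=(\xi+2M\delta)\ln T+Z$, with $Z$ as in (4.3). The projected counts start at $0$. During the first $T$ rounds, a pull adds $M$ only to a projected count that is at most $L$, and a communication replaces the counts by their average. So none of them ever exceeds $L+M$. Their average at time $T$ is $N_T$, and therefore
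$$
N_T\le(\xi+2M\delta)\ln T+Z+M .
$$
Replacing $\delta$ by $\delta/(2M)$ gives the stated inequality. The two limits follow on dividing by $\ln T$, because $\mathbb E[Z]<\infty$ and $\delta$ is arbitrary. ∎

## 5 The Over-Exploration Strategy

For a known horizon, Liu, Chen and Zhang showed that one well-timed communication is enough [12, Theorem 2]. This now follows quickly.

**Theorem 6.** *Suppose that the players use the KL-UCB adaptation with horizon $T$ and communicate only in round $T_0=\lceil T^{1/M}\rceil$. Then, for every suboptimal arm $a$,*
$$
\mathbb E[N_T(a)]\le\frac{\ln T}{\mathcal K(\mu_a,\mu^*)}+o(\ln T).
$$

*Proof.* Here $\beta=1$ and $\xi=1/\mathcal K(\mu_a,\mu^*)$. Use the same table for all horizons. Through round $T_0$, each player runs one-player DKLUCB. Apply Theorem 2 to each player and add the results. Since $M\ln T_0=\ln T+O(1)$, this gives
$$
|N_{T_0}(a)-\xi\ln T|\le\delta\ln T+Z .
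$$
The proof of (4.1) uses no property of the communication schedule. So $p$ pulls $a$ in a round $t+1\le T$ only if $N_{p,t}(a)\le(\xi+\delta)\ln T+Z$. As $N_{p,T_0}(a)=N_{T_0}(a)$, each player makes at most $2\delta\ln T+Z$ pulls of $a$ after round $T_0$. Hence $N_T(a)\le(\xi+(2M+1)\delta)\ln T+Z$. Take expectations and recall that $\delta$ is arbitrary. ∎

## 6 Discussion

**Comparison with the original proof.** The proof of (1.1) in [12] occupies Appendices A and F–I and imports a self-normalized deviation inequality from [1]. Three changes shorten it.

- Lemma 3 covers every sample a player could ever hold. This removes the reordering of shared rewards, the proof that the reordered rewards are independent, and the self-normalized inequality.
- A quiet round serves all players at once. This removes the nested choice of a most frequent player, that player's most frequent arm and its last pull. It also removes three lemmas on convergence at random times.
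- Communication averages the projected counts. This removes the choice of a critical communication period, the random cut-off time for each player, and the conditioning on the shared count.

**Finite-time analysis.** Theorem 2 holds for all $T$ simultaneously, and $Z$ can be taken to be a constant multiple of some $W_\eta$. However, our bound on $\mathbb E[W_\eta]$ grows quickly with $M$. We therefore make no claim on the question of good finite-time constants raised in [12].

**Other exploration functions.** We used only that $\mathcal F$ is nondecreasing, that $\mathcal F(t)\ge\beta\ln t$ for $t\ge t_0$, and that $\mathcal F(t)/\ln t\to\beta$. In particular, the term $3\ln\ln t$ can be dropped from DKLUCB.

## Appendix A: The Matching Lower Bound

For completeness we show why the constant $\xi$ cannot be improved. Nothing above depends on this appendix. The argument is that of [12, Theorem 7], with the standard change of measure [11, Chapter 16] in place of the reduction to one player.

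Let the arms have laws $\nu_b$ in an arbitrary family $\mathcal P$ with finite means. A policy is *consistent* if its regret is $o(T^c)$ for every $c>0$ on every such instance.

**Theorem 7 ([12]).** *Let $D$ be the infimum of $\mathrm{KL}(\nu_a\|\nu')$ over all $\nu'\in\mathcal P$ with mean above $\mu^*$. If $a$ is suboptimal and $0<D<\infty$, then every consistent policy satisfies $\limsup_{T\to\infty}\mathbb E[N_T(a)]/\ln T\ge\beta/D$.*

*Proof.* Fix such a $\nu'$ with finite divergence, and form a second instance by replacing $\nu_a$ with $\nu'$. List the data behind the view of player $p$ at time $t$: first the players' random seeds, then all pulls and rewards through round $\ell(t)$ in chronological order, then the later pulls and rewards of $p$. Each arm in this list is determined by the preceding entries. By the chain rule, the laws $P$ and $P'$ of the list in the two instances satisfy
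$$
\mathrm{KL}(P\|P')=\mathbb E[N_{p,t}(a)]\,\mathrm{KL}(\nu_a\|\nu').
$$

Let $G$ be the event that $p$ pulls $a$ in more than half of the first $t$ rounds. Consistency and Markov's inequality give $P(G)+P'(G^c)=o(t^{\epsilon-1})$ for every $\epsilon>0$. The Bretagnolle–Huber inequality [11, Theorem 14.2] states that $P(G)+P'(G^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$. Taking logarithms and optimizing over $\nu'$, we get $\liminf_t\mathbb E[N_{p,t}(a)]/\ln t\ge1/D$.

Let $x$ be the limsup in the statement, which we may assume is finite. We have
$$
\sum_pN_{p,t}(a)=N_t(a)+(M-1)N_{\ell(t)}(a).
$$
Take expectations, divide by $\ln t$, and let $t=C_{k+1}-1$ along a subsequence on which $\ln C_k/\ln C_{k+1}\to\alpha$. This gives $M/D\le x+(M-1)\alpha x$, that is, $x\ge\beta/D$. ∎
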